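# Exact Monitoring of Distributed Cyber-Physical Systems: A Cutoff on the Number of Agents for Quorum Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the clocks of $N$ agents drift within a common bound, a monitor must consider every way of aligning their signals, and this search has $N$ dimensions. We show that a constant number of dimensions suffices for *quorum formulas*. These are Signal Temporal Logic (STL) formulas, nested arbitrarily, whose atoms occur unnegated and say that at least a fixed number of agents satisfy a local predicate. We assume that each local predicate holds on a locally finite union of intervals of positive length. Every such distributed signal can then be converted, online, into one with constantly many agents and the same verdicts. The constant depends only on the atoms. For a fixed bounded formula and a fixed skew, this gives the exact satisfaction domain in polynomial time, with $N$ part of the input. It also gives all satisfaction times at a cost linear in $N$. The restriction to fixed quorums is sharp: if the quorum is an unbounded, polynomial-time computable function of $N$, one fixed formula has no polynomial-time monitor unless FPT = W[1].

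## 1 Introduction: Monitoring Many Agents Without Exploring Many Clocks

Each drone in a fleet, or controller in a power grid, stamps its log with its own clock. Synchronization keeps the clocks within some $\varepsilon$ of real time, but the true alignment of the logs remains unknown. A monitor is given an STL formula describing a failure, and it must report whether some admissible alignment, or *retiming*, exhibits that failure.

Koll and Abbas [7] ask for the whole *satdomain* of the formula: all tuples of local times at which it can hold. Their monitor has three limitations. It handles a fragment, DiSTL, that forbids the conjunction of two temporal formulas, since both conjuncts would have to share a retiming. It approximates Until. Its complexity bound is also exponential in $N$, and on their two temporal benchmarks it runs in real time for up to 6 and 9 agents.

We remove all three limitations for specifications that refer to the fleet through conditions such as "some agent is not ready" or "at least two agents are in the zone". The reason is that clock uncertainty lets one agent appear to linger in a state, and so do the work of many others. The difficulty is that an agent lingering for one purpose may be needed for another. A stable matching resolves these conflicts.

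*Related work.* Retimings of dense-time signals appear in [11], and a decentralized detector for non-temporal predicates in [8]. For STL, there are exact monitors based on SMT solving [10] and approximate monitors [2,7]. Detecting an arbitrary Boolean predicate is NP-complete even under partial synchrony [18]. Polynomial dependence on $N$ is known for particular modalities and predicates. Examples are definite detection of one conjunctive predicate [5], its version with real-time clocks [16], and control of one disjunctive predicate [17]. On the other hand, interleaving many words into a fixed regular language can be NP-hard [1]. We know of no earlier exact monitor, polynomial in $N$, for arbitrarily nested timed formulas over several fleet-wide predicates.

We borrow three ideas. Cutoffs obtained by parking processes in useful states come from parameterized model checking [3]. There one process can copy another, whereas our agents have different, already recorded signals. Truncating schedules by a Gale–Shapley matching [4] is the idea behind the shipping exercise in [6, Ch. 1]. Finally, once few agents remain, we use the stacking of unit time intervals from [12].

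*Contributions.* Under the signal assumption stated in the abstract:

1. We prove that, for $k$ atoms whose quorums sum to $H$, any number of agents can be replaced by $309kH$ agents without changing the verdict of any quorum formula (Theorem 1).
2. For a fixed bounded quorum formula and fixed skew, we compute the exact satdomain in polynomial time, and all satisfaction times at a cost linear in $N$ (Theorem 2).
3. We extend polynomial-time membership testing to atoms of the form "all agents satisfy a predicate", in restricted positions (Theorem 3).
4. We prove hardness when quorums grow with $N$, when atoms are negated, and when an atom compares the values of two agents (Theorems 4 and 5).

The constants are large and have not been optimized. We report no implementation.

*Organization.* Section 2 fixes the model and Section 3 states the problem. Section 4 gives the cutoff and the monitor, Section 5 gives the lower bounds, and Section 6 concludes. Proofs omitted or sketched in the body are given in full in Appendix A.

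## 2 Preliminaries

Fix a clock skew $\varepsilon>0$. Write $[N]=\{1,\dots,N\}$ and $I^\varepsilon=\{t+s : t\in I,\ |s|\le\varepsilon\}$. A *box* is a product of intervals, which may be open, closed, unbounded or single points. In algorithmic statements all input numbers are rational.

### 2.1 Signal Model

The monitor sees each agent through $k$ local predicates. Predicate $j$ may mean different things for different agents, for example $x_n\ge\beta_n$.

**Definition 1 (Distributed signal).** A distributed signal $\mathbf x$ on $N$ agents consists of sets $T_{n,j}\subseteq\mathbb R_{\ge0}$, for $n\in[N]$ and $j\in[k]$. The set $T_{n,j}$ contains the local times at which agent $n$ satisfies predicate $j$. The *breakpoints* of agent $n$ are $0$ and the boundary points of its $k$ sets.

**Assumption 1.** Each $T_{n,j}$ is a locally finite union of intervals of positive length.

The assumption is in force throughout. The intervals may be open, closed or half-open. It holds for predicates on right-continuous step signals, and for thresholds on continuous piecewise-linear signals as long as the predicate is never true at an isolated instant.

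**Definition 2 (Cuts and retimings).** As in [7], a *cut* is a point of
$$\Delta=\{C\in\mathbb R_{\ge0}^{N+1} : |C[n]-C[N+1]|\le\varepsilon\text{ for all }n\in[N]\}.$$
Its last coordinate is the reference time, which we denote by $\omega_0$. A *retiming from $C$* is a tuple $\rho$ of continuous, strictly increasing functions $\rho_n:[\omega_0,\infty)\to\mathbb R_{\ge0}$ with $\rho_n(\omega_0)=C[n]$ and $|\rho_n(\omega)-\omega|\le\varepsilon$. Agent $n$ *satisfies $j$ at $\omega$* if $\rho_n(\omega)\in T_{n,j}$.

We build retimings from *arcs*. An arc is the graph of a continuous, strictly increasing function on a compact interval, possibly a single point, that lies in the band $|t-\omega|\le\varepsilon$.

**Lemma 1 (Interpolation).** Consider a locally finite sequence of arcs that begins with the point $(\omega_0,C[n])$. Suppose each arc starts either at the end of the preceding one or strictly above and to the right of that end. Then all the arcs lie on one retiming of agent $n$ from $C$.

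*Proof.* Join consecutive arcs by segments, and continue with slope 1 after the last arc, if there is one. The band is convex. ∎

The hypothesis holds for successive arcs of a single retiming. It also holds for arcs that are more than $2\varepsilon$ apart in reference time.

### 2.2 Signal Temporal Logic (STL)

STL [9] builds formulas from atoms and $\top$ using $\neg$, $\wedge$ and $\mathcal U_I$, where $I\subseteq\mathbb R_{\ge0}$ is a closed interval whose finite endpoints are rational. The formula $\varphi\,\mathcal U_I\,\psi$ holds at $\omega$ if, for some $\omega'\in\omega+I$, the formula $\psi$ holds at $\omega'$ and $\varphi$ holds throughout $[\omega,\omega']$. The operators $\vee$, $\Diamond_I$ and $\Box_I$ are derived as usual.

A formula is *bounded* if all its intervals are. For such a formula we rescale time to make the endpoints integers. We then fix an integer $L\ge1$ that is at least the sum of the right endpoints, so that truth at $\omega$ depends only on $[\omega,\omega+L]$.

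## 3 Problem Formulation

### 3.1 Why Quorums?

Many conditions required of a fleet are inherited by its sub-fleets: all agents are ready, at most one holds the lock, no reader coexists with a writer. Their failure is therefore preserved by adding agents.

Suppose there are finitely many local states and the failure condition depends only on the number of agents in each. It is then an upward-closed set of count vectors. By Dickson's lemma, it is a finite positive Boolean combination of statements "at least $h$ agents are in state $s$". We take such statements as atoms.

### 3.2 The Quorum Fragment

Fix quorums $h_1,\dots,h_k\ge1$ and put $H=\sum_jh_j$. For $Z\subseteq[N]$, define
$$\#_j(\rho,\omega,Z)=|\{n\in Z:\rho_n(\omega)\in T_{n,j}\}|,\qquad q_j(\rho,\omega)=\min\{h_j,\#_j(\rho,\omega,[N])\}.$$

**Definition 3 (Quorum formula).** The atom $Q_j$ holds at $\omega$ under $\rho$ if $q_j(\rho,\omega)=h_j$. A *quorum formula* is an STL formula over $Q_1,\dots,Q_k$ in which every atom lies under an even number of negations.

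Quorum formulas are *monotone*: raising the $q_j$ pointwise preserves satisfaction. Conjunction and temporal nesting are unrestricted. A literal about one named agent, positive or negative, is an atom with quorum 1 whose predicate is false for all other agents. The two temporal benchmarks of [7] are $\Diamond_{[1,2]}\Box_{[0,3]}Q_1$ and $Q_1\,\mathcal U_{[0,3]}\,\Box_{[0,6]}Q_2$, with all quorums equal to 1.

**Definition 4 (Satdomain).** The satdomain $\mathrm{Sat}(\varphi)$ is the set of cuts $C$ such that $\varphi$ holds at $C[N+1]$ under some retiming from $C$. A time $\omega$ is a *satisfaction time* if $\varphi$ holds at $\omega$ under some retiming from the zero cut $\mathbf 0$.

Since STL looks only forward, this agrees with [7] on every cut that a retiming from $\mathbf 0$ can reach.

> **Main Problem.** Given a distributed signal with any number of agents, compute exactly the satdomain and the satisfaction times of a quorum formula.

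*Example 1.* Let $\varepsilon=1$ and $h_1=h_2=1$. Take one agent with $T_{1,1}=[2,2.1)$ and $T_{1,2}=[2.5,2.6)$. The zero cut is in the satdomain of $\Box_{[1.5,3]}Q_1$ and in that of $\Box_{[1.5,3]}Q_2$, since the agent can linger in either interval. It is not in the satdomain of their conjunction. So the atoms cannot be treated separately.

## 4 Exact Monitoring: Characterization and Algorithm

### 4.1 Characterizing the Agents That Matter

We first show that, in a short window, a few agents can reproduce the counts achieved by the whole fleet. We call these agents a *cast*.

**Lemma 2 (Casts).** Let $\rho$ be a retiming from $C$. Let $\omega_0=c_0<c_1<\cdots$ tend to infinity, with $c_{i+1}-c_i\le2\varepsilon$. There are a retiming $\rho'$ with $\rho'(c_i)=\rho(c_i)$ for all $i$, and sets $Z_i$ of at most $5H$ agents, such that
$$\#_j(\rho',\omega,Z_i)\ge q_j(\rho,\omega)\qquad\text{for all }i,\ j\text{ and }\omega\in[c_i,c_{i+1}).$$

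*Proof sketch.* An agent whose clock has passed the midpoint of the window can linger until nearly the window's end. Each predicate prefers agents that start lingering for it early. Each agent prefers to start late, so as to finish its other duties first. In a stable matching, an agent abandons a duty only when a full quorum is already lingering for that predicate. Clocks that have not reached the midpoint are handled by reversing time. ∎

The casts depend on the unknown retiming. We next select agents using only the signal and the cut $C$. For the rest of this subsection, let $c_i=\omega_0+2i\varepsilon$ and $W_i=[c_i,c_{i+1})$.

An *episode* of agent $n$ for predicate $j$ is a connected component $I$ of $T_{n,j}\cap(C[n],\infty)$. It has positive length. Its *span* in $W_i$ is $(I^\varepsilon\cap W_i)\setminus\{\omega_0\}$. An episode with nonempty span has

- class 0 if $\inf I=C[n]$;
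- class 1 if $\inf I>C[n]$ and $c_i\in I^\varepsilon$;
- class 2 otherwise.

Spans of classes 0 and 1 are initial segments of $W_i\setminus\{\omega_0\}$. Spans of class 2 are final segments, because $I^\varepsilon$ is longer than $2\varepsilon$. Within a class, spans are therefore totally ordered by inclusion.

**Definition 5 (Kernel).** For each window $W_i$, predicate and class, rank the agents having such an episode by their largest span, breaking ties arbitrarily. The corresponding *list* holds the best $34H$ agents, or all of them if there are fewer. The *kernel* $Y_i$ is the union of the $3k$ lists of $W_i$. For each $j$, we also add to $Y_0$ any $h_j$ agents with $C[n]\in T_{n,j}$, or all of them if there are fewer.

Thus $|Y_i|\le103kH$.

**Lemma 3 (Kernels).** For every retiming $\rho$ from $C$ there is a retiming $\rho''$ from $C$ such that $\#_j(\rho'',\omega,Y_i)\ge q_j(\rho,\omega)$ for all $i$, $j$ and $\omega\in W_i$.

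*Proof sketch.* If a cast member outside the kernel is used, then $34H$ listed agents could serve instead. The casts are small, so enough of these are free. ∎

The kernel changes from one window to the next. To get a fixed set of agents, we copy the selected parts of the logs onto $M=309kH$ artificial agents, called *tracks*.

An agent $n\in Y_i$ *reserves* the indices $i,i+1,i+2$. A *shift* of $n$ is a maximal run of consecutive indices reserved by $n$. At most $M$ shifts contain any given index. So, taking shifts in order of their first index, we can assign each to a free track, and shifts on one track are disjoint.

Let $D_i=(c_i-\frac32\varepsilon,\ c_{i+1}+\frac32\varepsilon)$. The signal $\mathbf x^*$ gives track $u$ the sets
$$T^*_{u,j}=\bigcup\{T_{n,j}\cap D_i : n\in Y_i,\text{ and the shift of }n\text{ containing }i\text{ is on }u\}.$$
It satisfies Assumption 1 because each $D_i$ is open. The cut $C^*$ has reference time $\omega_0$. Its entry $C^*[u]$ is $C[n]$ if the first shift on $u$ belongs to $n$, and $\omega_0$ if $u$ is unused. We write $q_j^*$ for the capped counts of $\mathbf x^*$.

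**Theorem 1 (Cutoff).** Let $\mathbf x$ satisfy Assumption 1 and let $C$ be a cut. The signal $\mathbf x^*$, which has $309kH$ agents and the same skew, has the following properties.

1. For every retiming $\rho$ of $\mathbf x$ from $C$, some retiming $\rho^*$ of $\mathbf x^*$ from $C^*$ has $q^*_j(\rho^*,\omega)\ge q_j(\rho,\omega)$ for all $j$ and all $\omega\ge\omega_0$.
2. The same holds with the two signals exchanged.

In particular, for $C=\mathbf 0$, every quorum formula, bounded or not, has the same satisfaction times on $\mathbf x$ and $\mathbf x^*$.

*Complexity of the construction.* Fix $k$ and $H$, and let $C=\mathbf 0$. Each window costs a number of operations linear in $N$ plus the number of breakpoints in $D_i$. The kernel $Y_i$ uses the logs only up to local time $c_{i+1}+\varepsilon$. Hence $\mathbf x^*$ can be produced online with a look-ahead of $5\varepsilon$.

### 4.2 The Exact Monitor

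The breakpoints of an agent, and the open intervals into which they cut its timeline, are its *pieces*. A *mark* is a predicate that is true at exactly one given reference time. The next lemma handles a fixed number of agents by the stacking method of [12].

**Lemma 4 (Few agents).** Fix $M$, $L$ and a first-order sentence $\Phi$ interpreted on $[\omega_0,\omega_0+L]$. The sentence may use $<$, $+1$, the retimed predicates of $M$ agents, and finitely many marks. Suppose each agent has at most $v$ breakpoints in $[\omega_0-\varepsilon,\omega_0+L+\varepsilon]$. Then $(v+2)^{O(ML)}$ operations, up to a factor depending on $\Phi$, decide whether some retiming from $C$ satisfies $\Phi$. Moreover, with $t$ ranging over breakpoints:

1. Without marks, the answer depends on $C$ only through the pieces containing the $C[n]$ and the position of $\omega_0$ among the numbers $t\pm\varepsilon-\ell$, for $\ell=0,\dots,L$.
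2. For fixed $C$, the answer depends on the marked times $\tau$ only through the integer parts of the numbers $\tau-\omega_0$ and the order of their fractional parts. This order is taken relative to one another, to $0$, and to the fractional parts of the numbers $t\pm\varepsilon-\omega_0$.

*Putting it all together.* Let $m\ge N$ be the total number of breakpoints in the input. Let $v\ge1$ bound the number of breakpoints of one agent in a unit interval.

**Theorem 2 (Exact monitor).** Fix $\varepsilon$ and a bounded quorum formula $\varphi$. Put $\nu=5H(\lfloor L/(2\varepsilon)\rfloor+1)$. For signals satisfying Assumption 1, with $N$ part of the input:

1. $\mathrm{Sat}(\varphi)$ is the intersection of $\Delta$ with a union of polynomially many boxes. Each box constrains only the reference time and at most $\nu$ local clocks. The boxes are computable in polynomial time.
2. The satisfaction times in $[0,D]$ are computable online, with constant look-ahead, in $O\big(m+(N+v^c)(D+1)\big)$ arithmetic operations. Here $c$ depends only on $\varphi$.

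When each agent changes state at a bounded rate, the second bound is $O(N(D+1))$.

Some specifications also need the atom $A_j$, which says that *all* agents satisfy predicate $j$. An example is the missed response $\Diamond_I(Q_1\wedge\Box_JA_2)$: some agent makes a request, and then all remain silent. With $\varphi$ ranging over bounded quorum formulas and $I$ over bounded intervals, define *extended formulas* by
$$\chi::=\varphi\mid A_j\mid\chi\wedge\chi\mid\chi\vee\chi\mid\varphi\,\mathcal U_I\,\chi\mid(\varphi\wedge A_j)\,\mathcal U_I\,\chi .$$
They express $\Box_{[a,b]}A_j$ as $\Diamond_{[a,a]}(A_j\,\mathcal U_{[b-a,b-a]}\top)$, an identity from [7].

**Theorem 3.** Fix $\varepsilon$ and an extended formula $\chi$. For signals satisfying Assumption 1, membership of a given cut in $\mathrm{Sat}(\chi)$ is decidable in polynomial time, with $N$ part of the input.

To apply this to DiSTL, suppose its maximal non-temporal subformulas are in conjunctive normal form. The single-agent clauses of one such subformula merge into one atom $A_j$. Every other clause is a quorum atom with quorum 1. So the theorem covers any family of DiSTL formulas with a fixed temporal structure and boundedly many multi-agent clauses, provided the resulting predicates satisfy Assumption 1. All three benchmark families of [7] have this form.

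## 5 Lower Bounds and a Dichotomy

Let $h(N)\in[N]$ be computable in time polynomial in $N$. An *$h$-formula* is a bounded quorum formula in which every quorum is $h(N)$. In this section $\varepsilon=1$, and *monitoring* means deciding whether $\mathbf 0$ lies in the satdomain.

**Theorem 4 (Dichotomy).**

1. If $h$ is bounded, every fixed $h$-formula can be monitored in polynomial time.
2. There is a $k$ such that, for every unbounded $h$, the $h$-formula $\Box_{[0,3]}(Q_1\vee\dots\vee Q_k)$ cannot be monitored in polynomial time unless FPT = W[1].
3. If $h(N)\ge N^\gamma$ for some $\gamma>0$ and all large $N$, monitoring this formula is NP-hard already for $k=5$.

Thus majority atoms are hard. Taking $h(N)=N$ shows that Theorem 3 cannot be extended to a disjunction of atoms $A_j$ under $\Box$, unless P = NP. It also shows that negated atoms are hard, since $A_j$ negates a quorum-1 atom for the complementary predicate.

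It also matters that each predicate reads a single agent.

**Theorem 5.** For integer-valued, right-continuous step signals $x_n$, monitoring
$$\Box_{[0,3]}\ \bigvee_{n\ne n'}|x_n-x_{n'}|<1$$
is NP-hard.

## 6 Conclusion

For unnegated atoms with fixed quorums, and local predicates that hold on intervals of positive length, a partially synchronous fleet of any size has the same verdicts as a fleet of constant size. For fixed bounded formulas and fixed skew, this makes exact monitoring polynomial in the number of agents. Growing quorums, negated atoms and comparisons between agents each lead to hardness. Two questions remain open: the smallest possible cutoff, and whether a cutoff exists when agents have widely different skew bounds.

## Appendix A: Proofs

### A.1 Lemma 2

Since the values at the $c_i$ are kept, the windows can be treated separately. Fix a window $[c,d]$ and let $\mu=(c+d)/2$. Then $d-\varepsilon\le\mu\le c+\varepsilon$.

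Call a time in $(c,d)$ *critical* if, at that time, some $\rho_n$ equals $\mu$ or a breakpoint of $n$. There are finitely many critical times. Choose $c<\alpha<\beta<d$ so that all of them lie in $(\alpha,\beta)$. They cut $(\alpha,\beta)$ into open intervals, called *slots*. Throughout a slot, each agent has constant truth values and is either *early* ($\rho_n<\mu$) or *late* ($\rho_n>\mu$).

*The ends of the window.* All truth values are constant on each of $\{c\}$, $(c,\alpha]$ and $[\beta,d)$. For each of these sets and each $j$, select $q_j$ agents that satisfy $j$ there. Let $P$ be the set of selected agents, so $|P|\le3H$. They keep their retimings. This settles all times outside $(\alpha,\beta)$.

*The matching.* Form a bipartite multigraph between the agents outside $P$ and the predicates. It has an edge $e=(n,j,S)$ whenever $n$ is late and satisfies $j$ in the slot $S=(a,b)$. The *reach* of $e$ is $[a,\beta)$ if $n$ satisfies $j$ at time $a$ under $\rho$, and $(a,\beta)$ otherwise. Reaches are totally ordered by inclusion.

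Each predicate ranks its edges by reach, larger first. Each agent ranks its edges by slot, later first. Ties are broken arbitrarily.

Run deferred acceptance [4]. An agent with no edge currently held offers its best edge not yet offered, if one remains. Predicate $j$ holds the best $h_j$ offers it has received, or all of them if there are fewer, and rejects the rest. Each edge is offered at most once, so the process stops. Call the edges held at the end *matched*. Each agent has at most one matched edge, and predicate $j$ has at most $h_j$.

Every edge $e=(n,j,S)$ satisfies one of the following:

- **(S1)** Agent $n$ has a matched edge whose slot is $S$ or later.
- **(S2)** Predicate $j$ has $h_j$ matched edges whose reaches contain the reach of $e$.

Indeed, (S2) holds if $e$ was rejected. Otherwise $e$ is matched or was never offered, and (S1) holds.

*Lingering.* For each matched edge $(n,j,S)$, choose $z<z'$ in $S$. Let $\theta$ map $[z,\beta]$ affinely onto $[z,z']$, and $[\beta,d]$ affinely onto $[z',d]$. Then $\theta$ is strictly increasing, fixes $z$ and $d$, and satisfies $\theta(\omega)\le\omega$. Set $\rho'_n=\rho_n\circ\theta$ on $[z,d]$. This respects the skew bound, because
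$$\omega-\varepsilon\le d-\varepsilon\le\mu<\rho_n(\theta(\omega))\le\rho_n(\omega)\le\omega+\varepsilon .$$

Carry out the mirror-image construction for early slots, using a separate matching. It alters a matched agent only between $c$ and a point inside one of its early slots. All early slots of an agent precede all its late slots. So the early alteration affects no time at or after the left endpoint of a late slot, and symmetrically. Put $\rho'=\rho$ wherever nothing was altered.

Under $\rho'$, the agent of a matched edge satisfies that edge's predicate throughout its reach. Let $Z$ consist of $P$ and the agents in the two matchings. Then $|Z|\le5H$.

*The counts.* Fix $j$ and $\omega\in(\alpha,\beta)$. Suppose first that every agent satisfying $j$ at $\omega$ under $\rho$ lies in $Z$ and also satisfies $j$ at $\omega$ under $\rho'$. Then the required inequality holds.

Otherwise, let $n$ be an agent for which this fails. Then $n\notin P$. By Assumption 1, $n$ satisfies $j$ in some slot $S$ whose closure contains $\omega$. By symmetry, assume that $n$ is late in $S$. Then $e=(n,j,S)$ is an edge, and its reach contains $\omega$.

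Suppose (S1) holds for $e$. Then $n\in Z$. Let $z$ be the time at which $n$ starts to linger.

- If $\omega\le z$, then $\rho'_n(\omega)=\rho_n(\omega)$.
- If $\omega>z$, then the matched slot must be $S$ itself, and $\theta(\omega)\in S$.

In both cases $n$ satisfies $j$ at $\omega$ under $\rho'$, contrary to its choice. So (S2) holds. It supplies $h_j$ distinct agents of $Z$ that satisfy $j$ at $\omega$ under $\rho'$. ∎

### A.2 Lemma 3

Take $\rho'$ and the casts $Z_i$ from Lemma 2. By continuity and local finiteness, there is $\delta>0$ such that $\rho'_n(\omega_0+\delta)<\inf I$ for every agent $n$ and every episode $I$ of $n$ with $\inf I>C[n]$.

*Holding an episode.* Let $I$ be an episode of $n$ with endpoints $a<b$. Define
$$\omega_1=\begin{cases}\omega_0&\text{if }a=C[n],\\ \min(\omega_0+\delta,\ a+\varepsilon)&\text{if }C[n]<a\le\omega_0+\varepsilon,\\ a-\varepsilon&\text{if }a>\omega_0+\varepsilon.\end{cases}$$
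Let $\eta_I$ be the retiming given by Lemma 1 through the points $(\omega_0,C[n])$, $(\omega_1,a)$ and $(b+\varepsilon,b)$. Omit the last point if $b=\infty$. Then:

- **(∗)** If $\omega\in I^\varepsilon$, then $\eta_I(\omega)\in I$, provided that $\omega>\omega_0$ when $a=C[n]$, and $\omega>\omega_0+\delta$ when $a>C[n]$.

To see this, note that $\eta_I$ maps $(\omega_1,b+\varepsilon)$ into $(a,b)$. The only other times allowed in (∗) are $b+\varepsilon$ and, in the third case, $a-\varepsilon$. They are mapped to $b$ and $a$. They lie in $I^\varepsilon$ only if the corresponding endpoint lies in $I$.

*Substitutes.* Process the windows in order. From each list of $W_i$ that has $34H$ members, choose $h_j$ *substitutes*, where $j$ is the list's predicate. Avoid the agents of $Z_{i-2},\dots,Z_{i+2}$, and all substitutes already chosen for windows $i-2$, $i-1$ and $i$. Each window needs at most $3H$ substitutes. So at most $25H+9H-h_j$ agents are excluded, and the choice is possible.

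On $[c_i,c_{i+1}]$, let each agent of $Z_i$ follow $\rho'$. Let each substitute of $W_i$ follow $\eta_I$, where $I$ is the episode that earned its place on the list. Two consecutive arcs prescribed for one agent either both come from $\rho'$ or are at least $4\varepsilon$ apart. Each arc lies on a retiming through $(\omega_0,C[n])$. Lemma 1 therefore completes the arcs to a retiming $\rho''$.

*The counts.* At $\omega_0$, the agents added to $Y_0$ suffice. Now fix $j$ and $\omega\in W_i$ with $\omega>\omega_0$. If all agents of $Z_i$ that satisfy $j$ at $\omega$ under $\rho'$ lie in $Y_i$, Lemma 2 gives the inequality.

Otherwise, some $n\notin Y_i$ has $\rho'_n(\omega)$ in an episode $I$ for $j$. The span of $I$ contains $\omega$. Since $n$ is not listed, the list for $j$ and the class of $I$ is full, and all its spans contain $\omega$. If that class is not 0, then $\omega>\omega_0+\delta$ by the choice of $\delta$. By (∗), the $h_j$ substitutes from this list satisfy $j$ at $\omega$ under $\rho''$. They lie in $Y_i$. ∎

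### A.3 Theorem 1

If a shift of $n$ consists of the indices $p,\dots,r$, then its indices $i$ with $n\in Y_i$ lie between $p$ and $r-2$. A shift may also be infinite. It then gives a final unbounded arc below, to which the proof of Lemma 1 applies unchanged.

*Part 1.* Take $\rho''$ from Lemma 3. For each shift $p,\dots,r$ of an agent $n$, let its track follow $\rho''_n$ on $[c_p,c_{r-1}]$. The next shift on that track starts at index $r+1$ or later, so its arc is at least $4\varepsilon$ away. The first arc on track $u$ lies on a retiming through $(\omega_0,C^*[u])$. Lemma 1 gives $\rho^*$.

Let $\omega\in W_i$. Distinct agents $n\in Y_i$ are on distinct tracks, since their shifts all contain $i$. The track of $n$ is at local time $\rho''_n(\omega)$, which lies in $D_i$. So the track satisfies every predicate that $n$ satisfies at $\omega$, and Lemma 3 gives the inequality.

*Part 2.* Let $\rho^*$ be given. For a shift $p,\dots,r$ on track $u$, take the arc of $\rho^*_u$ whose values lie in $[c_p-\frac32\varepsilon,\ c_{r-1}+\frac32\varepsilon]$. Its reference times lie in $[c_p-\frac52\varepsilon,\ c_{r-1}+\frac52\varepsilon]$.

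By maximality, the next shift of the same agent starts at some $p'\ge r+2$. Hence $c_{p'}\ge c_{r-1}+6\varepsilon$, and its arc lies strictly above and to the right of this one.

Consider the first shift of agent $n$.

- If $p\ge3$, its arc lies strictly above and to the right of $(\omega_0,C[n])$.
- If $p\le2$, it is also the first shift on its track, because every shift has at least three indices. Its arc then lies on a retiming through $(\omega_0,C[n])$.

By Lemma 1, there is a retiming $\rho_n$ containing the arcs of all shifts of $n$.

Suppose track $u$ satisfies $j$ at $\omega$. Then $\rho^*_u(\omega)\in T_{n,j}\cap D_i$ for some $n\in Y_i$ whose shift is on $u$. The point $(\omega,\rho^*_u(\omega))$ is on that shift's arc, so $n$ satisfies $j$ at $\omega$ under $\rho$. Different tracks yield different shifts. These belong to different agents, since the arcs of one agent are disjoint in time. Thus $q_j(\rho,\omega)\ge q^*_j(\rho^*,\omega)$.

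The last claim follows from monotonicity, since $C=\mathbf 0$ gives $C^*=\mathbf 0$. ∎

### A.4 Lemma 4

The truth of $\Phi$ depends on $\rho$ only through the pieces $\pi_n(\omega)$ that contain $\rho_n(\omega)$. A piece-valued function $\pi_n$ on $[\omega_0,\omega_0+L]$ arises from a retiming exactly when:

- **(a)** it starts in the piece containing $C[n]$, visits consecutive pieces in order, and spends a single instant at each breakpoint it visits;
- **(b)** $\omega\in\pi_n(\omega)^\varepsilon$ for every $\omega$.

Necessity is clear. For sufficiency, interpolate through the starting point and the visits to breakpoints. If the last piece is a bounded open interval with right endpoint $b$, add the point $(b+\varepsilon,b)$. By (b), this point comes after time $\omega_0+L$.

Now stack the unit intervals. Put $\pi_{n,\ell}(s)=\pi_n(\omega_0+\ell+s)$ for $0\le\ell<L$ and $s\in[0,1]$. Divide $[0,1]$ into points and open intervals at $0$, at $1$, and at every $s$ for which some $\omega_0+\ell+s$ is marked or equals some $t\pm\varepsilon$.

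A *state* consists of one part of this division and one piece for each pair $(n,\ell)$, subject to (b). This makes sense because, for given pieces, (b) has a constant truth value on each part. There are $(v+2)^{O(ML)}$ states.

A tuple $(\pi_n)$ satisfying (a) and (b) is described by a finite sequence of states from $s=0$ to $s=1$. The states alternately describe instants and open stretches, and they obey these rules:

- All components of a stretch's state are open intervals.
- For each stretch adjacent to an instant, each component of the instant's state equals the corresponding component of the stretch, or is its endpoint on that side.
- $C[n]\in\pi_{n,0}(0)$, and $\pi_{n,\ell}(1)=\pi_{n,\ell+1}(0)$ for $\ell<L-1$.

Conversely, every sequence obeying these rules is realized by choosing increasing values of $s$ for its instants.

Write each variable of $\Phi$ as $\omega_0+\ell+s$ and expand the finitely many choices of $\ell$. This turns $\Phi$ into a sentence about $([0,1],<)$ with unary predicates, whose values are determined by the states. For a fixed quantifier rank, labelled linear orders have finitely many first-order types, and the type of a concatenation is determined by the types of its parts [15]. So a fixed finite automaton, reading the labels of the instants and stretches, decides the sentence.

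For each initial state, search the product of this automaton with the graph of states. Accept if an accepting final state obeying the third rule is reached. This gives the time bound. Under the changes allowed in items 1 and 2, the labelled graph and the admissible initial states stay the same, and so does the answer. ∎

### A.5 Theorem 2

*Part 1.* The interval $[\omega_0,\omega_0+L]$ meets $\lfloor L/(2\varepsilon)\rfloor+1$ of the windows $W_i$. Let $C\in\mathrm{Sat}(\varphi)$. Apply Lemma 2 to a witness, and let $Z$ be the union of the casts of these windows. Then $|Z|\le\nu$. By monotonicity, the restriction of $C$ to $Z$ lies in the satdomain of the subsystem $Z$. Conversely, a witness for a subsystem remains a witness when the other agents are added with retimings of slope 1.

So $\mathrm{Sat}(\varphi)$ is a union over the polynomially many sets $Z$ of size at most $\nu$. On each subsystem, $\varphi$ is a sentence of the kind treated in Lemma 4. By item 1 of that lemma, the subsystem's cuts are partitioned by polynomially many boxes, on each of which the answer is constant. Test one rational cut in each box that contains a cut.

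*Part 2.* Replace $\mathbf x$ by $\mathbf x^*$, using Theorem 1 with $C=\mathbf 0$. This costs $O(m+N(D+1))$ operations. As $\varepsilon$ is fixed, each track has $O(v)$ breakpoints per unit interval.

A retiming from $\mathbf 0$ reaches exactly the zero cut and the cuts with all coordinates positive, the latter by straight segments. Hence the satisfaction times are the reference times of such cuts in the satdomain of $\mathbf x^*$.

For each unit interval of reference times, $O(v^{M+1})$ boxes are relevant, where $M=309kH$. Lemma 4 decides each of them from a bounded portion of the signal. Project the accepted sets of cuts onto their last coordinate. ∎

### A.6 Theorem 3

Unfold $\chi$ from the top, stopping at quorum subformulas and atoms $A_j$. Choose one side of each disjunction met, and one witness time for each Until met. Each occurrence met is evaluated at a single time, so there are at most $|\chi|$ witness times. Mark these times and $\omega_0$. Three kinds of obligation remain:

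1. constraints with integer bounds on differences of marked times;
2. quorum formulas that must hold at a mark or between two marks;
3. atoms $A_j$ that must hold at a mark or between two marks.

Given a retiming that meets them, apply Lemma 2 with the marks added to the grid $\omega_0+2i\varepsilon$. The old and new retimings agree at the marks. So each agent traverses the same local times between any two marks, and obligations of kind 3 are preserved. Those of kind 2 are met by the union $Z$ of the relevant casts, and $|Z|\le\nu+5H|\chi|$.

It follows that $C\in\mathrm{Sat}(\chi)$ if and only if there are an unfolding, marks meeting kind 1, and a set $Z$ of at most this size, such that:

- the subsystem $Z$ has a retiming meeting kinds 2 and 3;
- each other agent, on its own, has a retiming meeting kind 3.

For the "if" direction, combine these retimings and use monotonicity.

Lemma 4 decides each condition in polynomial time. By its item 2, applied with the breakpoints of all agents, only polynomially many placements of the marks need to be distinguished. The same integer parts and orders determine the constraints of kind 1. Try one rational representative of each placement. ∎

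### A.7 Theorem 4

Part 1 follows from Theorem 2, applied to each of the finitely many values of $h$.

For the other parts we use Shortest Common Supersequence. Given $\kappa$ words over $\Sigma$ and a bound $\ell$, it asks whether some word of length at most $\ell$ contains all of them as subsequences. It is NP-complete for $|\Sigma|=2$ [14]. For a suitable fixed alphabet, it is W[1]-hard with parameter $\kappa$ [13]. We may assume that $|\Sigma|\ge2$ and that $\ell$ is at most the total length of the words.

Each agent runs through a finite sequence of states. The states occupy consecutive left-closed, right-open intervals, and all changes occur at local times in $(1,2)$. The symbols $0,1,2,\circ,\$$ are not in $\Sigma$.

- For each $a\in\Sigma$ there is a *controller*, with sequence $(0\,1\,2)^\ell\,0$.
- For each input word $w_1\cdots w_r$ there is a *worker*, with sequence $\circ\,w_1\circ\$\circ w_2\circ\$\cdots\$\circ w_r\,\circ$.

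The predicates are indexed by $\Sigma\cup\{0,1,2\}$.

- Predicate $a\in\Sigma$ holds for controller $a$ in state 1, for the other controllers in state 0, and for workers in state $\circ$ or $a$.
- Predicate $i\in\{0,1,2\}$ holds for controllers in state $i$, and for workers in state $\circ$ or $\$$.

We claim that the supersequence exists if and only if, under some retiming, at every time in $[0,3]$ some predicate holds for all these agents.

Suppose such a retiming exists. By time 3 every agent has finished its sequence. The joint state of the controllers is always all-0, all-1, all-2, or a unit vector $e_a$. At any instant each controller advances by at most one state. So the only possible changes are
$$\text{all-0}\to e_a\to\text{all-1},\qquad \text{all-0}\to\text{all-1}\to\text{all-2}\to\text{all-0}.$$
There are therefore $\ell$ rounds, each with at most one phase of the form $e_a$. A worker can be in state $a$ only during a phase $e_a$. It cannot visit two of its letters in one phase, because $\$$ lies between them. The phases thus spell a common supersequence of length at most $\ell$.

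Conversely, pad a common supersequence to length $\ell$ and embed each word in it. For each of its positions, carrying a letter $a$, perform these steps in order:

1. Move the controllers to $e_a$.
2. Move the workers that use this position through $a$ to $\circ$.
3. Move the controllers to all-1.
4. Move those same workers, unless finished, through $\$$ to $\circ$.
5. Move the controllers to all-2, and then to all-0.

Schedule the moves at increasing reference times in $(1,2)$. Each change is displaced by less than 1, so Lemma 1 gives a retiming. This proves the claim.

Let $g=\kappa+|\Sigma|$, and choose $N$ with $h(N)\ge g$. Add $h(N)-g$ agents that always satisfy every predicate, and $N-h(N)$ agents that never satisfy any. An atom now holds exactly when all $g$ original agents satisfy its predicate.

In part 3, $N$ can be taken polynomial in $g$, and the binary alphabet gives $k=5$. In part 2, the least suitable $N$ is a computable function of $\kappa$. A polynomial-time monitor would then make the supersequence problem fixed-parameter tractable. ∎

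### A.8 Theorem 5

We reduce from CNF satisfiability. List the variables, followed by the clauses, as items $1,\dots,S$. Choose rationals $2=u_0<\dots<u_{S-1}<3<u_S<4$, and put $J_i=[u_{i-1},u_i)$.

Create one agent per literal. The literals *of an item* are the two literals of the variable, or the literals in the clause. For each item $i$ and each of its literals, create a helper agent and a fresh integer. Only the literal's agent and this helper ever take that value:

- for a variable, the literal's agent takes it on $J_i+1$, and the helper on $J_i-1$;
- for a clause, the literal's agent takes it on $J_i-1$, and the helper on $J_i+1$.

These assignments do not conflict, since the $J_i$ are disjoint, $J_i-1\subseteq[1,3)$ and $J_i+1\subseteq[3,5)$. At all other local times, each agent takes an integer private to it. As $\varepsilon=1$, a value created for item $i$ can be shared only at reference times in $J_i$.

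Suppose the formula holds under some retiming. Then at each time $u_{i-1}$, a value created for item $i$ is shared. For each variable, the agent of one of its literals has reached local time 3 by then. Make that literal false. At the later time of each clause, the agent of one of its literals is still before local time 3. That literal was not made false, so the clause is satisfied.

Conversely, take a satisfying assignment. For $\omega\ge2$, run the agents of true literals and the helpers of variables at $\omega-1$. Run all other agents at $\omega+1$. Interpolate linearly from the origin on $[0,2]$. Throughout each $J_i$ some pair shares a value, and the $J_i$ cover $[2,3]$.

To cover $[0,2)$ as well, add two agents with one more fresh value. The first takes it on $[0,1)$, and the second takes it always. They can share it only at reference times below 2, so the preceding argument is unaffected. They do share it on all of $[0,2)$ when the first follows $\omega/2$ there. ∎
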